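# Backward-Stable Linear-Programming Decoding of LDPC Codes in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of the linear program (LP) that is used for decoding low-density parity-check (LDPC) codes. We give a deterministic message-passing algorithm that applies to every parity-check matrix with bounded row and column weights and no row of weight below three, and to every vector $\lambda$ of log-likelihood ratios. Its output is within $\ell_1$-distance $\varepsilon$ of an exact LP optimum, integral or fractional, for some vector that differs from $\lambda$ by at most $\delta$ in each component. It takes $O(K\log^4(K/\varepsilon))$ operations on real numbers, where $K=n+\|\lambda\|_1/\delta$ and $n$ is the block length. No expansion, girth, noise model, or decoding success is assumed. The method extends to all bounded-degree LPs in the unit cube that have bounded coefficients and a known point of constant slack. The update schedule is adaptive. We show that, on some codes, flooding schedules need almost $\sqrt n$ iterations for the same task.

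## 1 Introduction

The attraction of linear-programming (LP) decoding [1] is that its output is the solution of an explicit optimization problem and can therefore be analyzed. Its drawback is the cost of solving that problem. Vontobel and Koetter [2] argued that, for low-density parity-check (LDPC) codes, it should be solvable at about the cost of min-sum decoding. They proposed local update rules, and proved convergence for a softened LP without bounding the number of updates.

Burshtein [3] found a schedule for these rules that comes within $\delta n$ of the optimal cost in linear time, for any fixed $\delta$. Barman et al. [4] obtained the same type of bound for the alternating direction method of multipliers. An error of $\delta n$ in the cost, however, says nothing about any particular bit, and does not by itself control the error floor. Weighted min-sum algorithms [5], [6] find the exact optimum when it is a codeword satisfying a local-optimality condition. General-purpose solvers handle all inputs to high accuracy, but the best bound is matrix-multiplication time [7], which is at least quadratic.

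We show that high accuracy is available in nearly linear time on all inputs of bounded average magnitude, provided that the solver may change each log-likelihood ratio (LLR) by a small constant $\delta$. The polytope is left unchanged, and the optimum may be any pseudo-codeword. We assume only that the row and column weights are bounded and that all row weights are at least three. The result holds for a general class of sparse LPs with a deep interior point. It extends to this class the kind of guarantee that the auction algorithm [8] gives for the assignment problem.

There are two ingredients.

- **Local clocks.** Optimal dual solutions have $\ell_1$-norm $O(n)$, but single entries can be polynomially large [9], which forces a common step size to be tiny. We update each node at a rate proportional to the values around it, so that only the $\ell_1$-norm enters the operation count. For our subproblems, the bounds for the randomized coordinate methods of Carmon et al. [10] are of order $n^{3/2}$.
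- **Refinement with a moving cost vector.** The duality gap can always be halved at the price of a slight change of the cost vector. The speed of this process does not depend on the conditioning of the optimal vertex.

Our update rule is an asynchronous, entropic form of the forward-reflected-backward step of Malitsky and Tam [11]. Local time steps are classical in numerical analysis [12], and data-dependent schedules have been used in message passing before [3], [13]. The outer loop is related to iterative refinement [14], and to restarted first-order methods [15], whose rates depend on a sharpness constant of the instance.

The main theorem is stated in Sec. 2 and its general form in Sec. 3. Secs. 4 and 5 describe the algorithm. Sec. 6 treats decoding performance and Sec. 7 treats flooding schedules. Sec. 8 concludes, and the proofs are collected in the appendix.

We use the following notation. The code $\mathcal C$ has length $n$ and parity-check matrix $\mathbf H$. The support of row $j$ is $\mathcal I_j$, and $\mathcal C_j$ is the set of binary words satisfying that row. Inequalities between vectors are componentwise, and so is $(x)_+\triangleq\max(x,0)$. Logarithms are natural unless a base is given. An *operation* is an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\log$, on real numbers.

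## 2 The Primal Linear Program

Given the LLR vector $\lambda\in\mathbb R^n$, the decoder of [1] solves

> **PLPD:** minimize $\langle\lambda,x\rangle$ subject to $x\in\mathcal P\triangleq\bigcap_j\operatorname{conv}(\mathcal C_j)$.

**Definition 1.** Consider the minimization of $\langle\lambda,x\rangle$ over a polytope $\mathcal Q$. A point $\hat x\in\mathcal Q$ is a *$(\delta,\varepsilon)$-solution* if there are a vector $\lambda'$ and an exact minimizer $x'$ of $\langle\lambda',x\rangle$ over $\mathcal Q$ such that
$$\|\lambda'-\lambda\|_\infty\le\delta,\qquad \|\hat x-x'\|_1\le\varepsilon .$$

Note that $\varepsilon$ bounds the error summed over all positions. To interpret $\delta$, suppose that the LLRs have been rounded to the centers of intervals of length $2\delta$. Then $\lambda'$ lies in the same quantization cell as the unrounded LLR vector.

**Theorem 2.** *Let $\mathbf H$ have row weights between $3$ and $d$ and column weights at most $d$. Let $\lambda\in\mathbb R^n$, $\delta>0$, and $0<\varepsilon<1$, and put $K\triangleq n+\|\lambda\|_1/\delta$. A deterministic algorithm computes a $(\delta,\varepsilon)$-solution of **PLPD** in*
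$$O\big(d^7K\log^4(dK/\varepsilon)\big)$$
*operations.*

*Proof:* See Sec. A.6. □

For fixed $d$ and $\delta$, for $\|\lambda\|_1=O(n)$, and for $\varepsilon$ any inverse polynomial in $n$, this is $O(n\log^4n)$. The assumption on the row weights is the one made in [2, Lemma 4].

## 3 A Sparse Linear Program and Its Dual

We will work with the pair

> **PLP:** minimize $\langle\lambda,x\rangle$ subject to $x\in\mathcal Q\triangleq\{x: Ax\ge b\}$,
>
> **DLP:** maximize $\langle b,y\rangle$ subject to $A^{\mathsf T}y=\lambda$, $y\ge0$.

We assume that

- the entries of $A$ lie in $[-1,1]$, and each row and column has at most $\Delta$ non-zero entries;
- $\mathcal Q$ is contained in the unit cube;
- a point $x^\circ$ is given with $Ax^\circ\ge b+\omega\mathbf 1$, where $0<\omega\le1$.

Let $N$ be twice the total number of rows and columns of $A$.

**Theorem 3.** *Under these assumptions, let $\delta>0$ and $0<\varepsilon<1$, and put*
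$$K'\triangleq(N+\|\lambda\|_1/\delta)/\omega,\qquad k\triangleq\lceil\log_2(K'/\varepsilon)\rceil .$$
*The algorithm of Sec. 5 returns $\hat x\in\mathcal Q$ and $\hat y\ge0$ with*
$$\|A^{\mathsf T}\hat y-\lambda\|_\infty\le\delta,\qquad \langle\hat y,A\hat x-b\rangle\le\varepsilon\delta. \tag{1}$$
*It performs $O(\Delta^3K'k^2\log(\Delta K'k))$ node updates, each of which takes $O(\Delta+\log N)$ operations.*

*Proof:* See Sec. A.6. □

The vector $\hat y$ is a certificate that can be checked in linear time. Since $\langle\hat y,Ax-b\rangle\ge0$ on $\mathcal Q$, (1) implies
$$\langle\lambda,x-\hat x\rangle+\delta\|x-\hat x\|_1\ge-\varepsilon\delta\qquad(x\in\mathcal Q). \tag{2}$$
The link to Definition 1 is a convex case of Ekeland's variational principle [16].

**Lemma 4.** *If a point $\hat x$ of a polytope $\mathcal Q$ satisfies (2), then it is a $(2\delta,\varepsilon)$-solution.*

*Proof:* See Sec. A.1. □

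To bring **PLPD** into this form, replace every check of weight $w$ by the usual chain of $w-2$ checks of weight three, joined by $w-3$ auxiliary variables of cost zero. Let $\mathcal Q$ be the polytope of the new matrix, with points $(x,a)$, where $a$ collects the auxiliary variables. The projection of $\mathcal Q$ onto $x$ is $\mathcal P$ [17].

The polytope $\mathcal Q$ is described by the bounds $0$ and $1$ on each variable and by four inequalities per check. These say that each of the three variables is at most the sum of the other two, and that the total is at most $2$. The assumptions thus hold with $x^\circ=\frac12\mathbf 1$, $\omega=\frac12$, $\Delta=4d+2$, and $N=O(dn)$. The next lemma lets us move perturbations of the auxiliary costs onto the LLRs.

**Lemma 5.** *If $(\hat x,\hat a)\in\mathcal Q$ and $x\in\mathcal P$, then there is an $a$ with $(x,a)\in\mathcal Q$ and $\|a-\hat a\|_1\le2d^3\|x-\hat x\|_1$.*

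*Proof:* See Sec. A.2. □

Theorem 3 also covers the standard LP relaxation of MAP inference in a pairwise model with finite costs, $\ell$ labels, and maximum degree $d$. Use the equality constraints to eliminate all marginals that involve one fixed label. The non-negativity constraints then have coefficients in $\{0,\pm1\}$ and $\Delta=O(\ell^2+d)$, and the uniform marginals give $\omega=\ell^{-2}$.

## 4 Message Passing with Local Clocks

Let $M$ be a skew-symmetric $N\times N$ matrix with entries in $[-1,1]$ and at most $D\ge1$ non-zero entries per row. We call its indices *nodes*, and write $a\sim b$ if $M_{ab}\ne0$. We are also given $q\in\mathbb R^N$, an accuracy $\mu>0$, a number $C\ge\mathrm e$, and a *cap* $C_a\in(0,C]$ for each node. Define
$$\psi_a(\theta)\triangleq C_a\log\big(1+\mathrm e^\theta/C_a\big),\qquad \pi_a(\theta)\triangleq\psi_a'(\theta)=\frac1{\mathrm e^{-\theta}+1/C_a}.$$
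The function $\psi_a$ is a soft maximum, the counterpart of the soft minimum in [2]. We have $\psi_a(0)\le1$ and $0<\pi_a'\le\pi_a$. Put $\eta\triangleq1/(16D)$ and $T\triangleq(\log C)/\mu$.

Node $a$ stores a *value* $p_a$, a running sum $Z_a$, the time $t_a$ of its last update, a counter, and a deadline. Its *rate* is
$$r_a\triangleq|q_a|+p_a+\sum_{b\sim a}p_b .$$
Initially the time $t$ and all $\theta_a$, $Z_a$, $t_a$, and counters are zero. Moreover $p_a=\pi_a(0)$, and the deadline of $a$ is $\eta/r_a$.

An *update* of $a$ at time $t$ performs, in this order,
$$\theta_a\leftarrow tq_a+\sum_{b\sim a}M_{ab}\big(Z_b+(t-t_b)p_b\big),\qquad p_a\leftarrow\pi_a(\theta_a),$$
$$Z_a\leftarrow Z_a+(t-t_a)p_a,\qquad t_a\leftarrow t .$$
It then sets the deadline of $a$ to $t+\eta/r_a$, resets the counter of $a$, and increments the counters of the neighbors of $a$. A node whose counter becomes equal to $2D$ joins a first-in first-out queue.

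> **Algorithm 1**
>
> 1. While the queue is non-empty, remove its first node and update that node at the current time.
> 2. If the earliest deadline is less than $T$, advance $t$ to it, update one node with this deadline, and go to 1.
> 3. Set $t=T$. Ignoring the queue, update all nodes in a fixed order, and then once more in the same order.
> 4. Return $\bar p\triangleq Z/T$.

The deadlines are kept in a heap, so that an update takes $O(D+\log N)$ operations. Observe that $Z_a$ is increased using the *new* value of $p_a$, whereas the neighbors have meanwhile extrapolated with the old one. This correction is the reflection term of [11]. The counters keep a node from falling far behind its neighbors.

A *step* of a node is the part of the run between two of its consecutive updates, where the initialization counts as update number $0$. A step may have duration zero.

**Lemma 6.** *Algorithm 1 terminates and has the following properties.*

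1. *Line 1 performs at most as many updates as line 2.*
2. *A step of $a$ lasts at most $\eta/r_a$, with $r_a$ evaluated at its start, and contains at most $3D-1$ updates of neighbors of $a$.*
3. *An update changes $\theta_a$ by at most $2\eta$. Hence up to $3D$ consecutive updates of $a$ change $p_a$ by a factor between $2/3$ and $3/2$.*

*Proof:* See Sec. A.3. □

**Lemma 7.** *The output $\bar p$ lies in the box $\prod_a[0,C_a]$, and every $p$ in this box satisfies*
$$\langle q+M\bar p,\;p-\bar p\rangle\le\mu\,(N+\|p\|_1). \tag{3}$$
*The number of updates is at most $2N+48DT\big(\|q\|_1+(D+1)\|\bar p\|_1\big)$.*

*Proof:* See Sec. A.4. □

## 5 The Decoding Algorithm

We return to **PLP**. One *phase* takes a cost vector $\lambda$, a point $z$, and numbers $\Gamma,\rho>0$ such that
$$s\triangleq Az-b>0,\qquad \langle\lambda,z\rangle-\min_{x\in\mathcal Q}\langle\lambda,x\rangle\le\Gamma\le\omega N,\qquad \|\lambda\|_1\le\omega N,\qquad \rho\le\omega. \tag{4}$$
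Its parameters are
$$\gamma\triangleq\frac{\rho}{4\Delta},\qquad \mu\triangleq\frac\gamma{11},\qquad B\triangleq\frac{2\gamma N}{\Gamma},\qquad C\triangleq\frac{11N^2}\mu .$$

There are nodes $u_i^+,u_i^-$ for each column of $A$ and nodes $v_j,y_j$ for each row, which makes $N$ nodes. The vector $u\triangleq u^+-u^-$ is a correction to $z$, magnified by $B$. The vector $v$ is the part of the magnified slack that this correction may use, and $y$ is the dual vector. Node $v_j$ has cap $\min(Bs_j,C)$, and all other nodes have cap $C$.

For $p=(u^+,u^-,v,y)$, we define $q$ and $M$ through the components of $g=q+Mp$:
$$g(u_i^\pm)=\pm[A^{\mathsf T}y-\lambda]_i-\gamma,\qquad g(v_j)=y_j-\gamma,\qquad g(y_j)=2\mu-[Au+v]_j. \tag{5}$$
The matrix $M$ is skew-symmetric, with $D=2\Delta+1$. The phase runs Algorithm 1, obtains $\bar p=(u^+,u^-,v,y)$, and returns
$$z'\triangleq z+u/B,\qquad y'\triangleq(y-2\gamma\mathbf 1)_+ .$$

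**Lemma 8.** *Under (4), a phase performs $O\big(\Delta^3(N/\rho)\log(\Delta N/\rho)\big)$ updates, and*
$$Az'-b>0,\qquad \|A^{\mathsf T}y'-\lambda\|_\infty\le\rho,\qquad \langle y',Az'-b\rangle\le\Gamma/2 .$$

*Proof:* See Sec. A.5. □

With $K'$ and $k$ as in Theorem 3, the complete algorithm is as follows.

> **Algorithm 2**
>
> 1. Scale $\lambda$ and $\delta$ by a common factor so that $\delta=N/K'$. Set $z=x^\circ$, $\Gamma=\omega N$, and $\rho=\delta/k$.
> 2. Repeat $k$ times: run one phase, and set $z\leftarrow z'$, $\lambda\leftarrow A^{\mathsf T}y'$, $\Gamma\leftarrow\Gamma/2$.
> 3. Return the last $z'$ and $y'$, undoing the scaling of $y'$.

For LP decoding, each node can be placed at a variable node or a check node of the Tanner graph in such a way that values are exchanged only along its edges.

## 6 Decoding Performance

The vector $\lambda'$ in Definition 1 depends on the received word, so the perturbation cannot be treated as independent noise. Its effect can nevertheless be bounded by a small shift of the signal-to-noise ratio.

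Let $c\in\mathcal C$ be sent over the Gaussian channel, and let $\bar c\triangleq\mathbf 1-2c$. We use the channel output $\lambda=\bar c+\sigma\xi$, which is a positive multiple of the LLR vector, as the cost vector.

**Corollary 9.** *Let $0<\delta<\kappa<1$, and let $\hat x$ be a $(\delta,\varepsilon)$-solution of **PLPD**. Let $x^+$ and $x^-$ be any exact LP optima for the outputs $\bar c+\frac{\sigma}{1+\kappa}\xi$ and $\bar c+\frac{\sigma}{1-\kappa}\xi$, respectively. Then, for every $\sigma$ and every noise realization $\xi$,*
$$\frac{\kappa-\delta}{\kappa+\delta}\,\|x^+-c\|_1-\varepsilon\;\le\;\|\hat x-c\|_1\;\le\;\frac{\kappa+\delta}{\kappa-\delta}\,\|x^--c\|_1+\varepsilon .$$

*Proof:* See Sec. A.7. □

For $\delta=\kappa^2$ with $\kappa$ small, the algorithm therefore follows the whole $\ell_1$-error curve of the LP decoder. This includes the region above the threshold and the error floor, as well as codes whose block error rate does not tend to zero.

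If $\varepsilon<1/2$, then rounding $\hat x$ gives $c$ whenever $x^-=c$. Hence every upper bound on the block error rate of LP decoding at noise level $\sigma/(1-\kappa)$ holds for the present decoder at noise level $\sigma$.

## 7 A Comment on Flooding Schedules

After $r$ flooding iterations, the output at a variable node depends only on $\mathbf H$ and on the LLRs within distance $2r$ in the Tanner graph. This property alone rules out an analogue of Theorem 2, whatever the update rules are.

**Proposition 10.** *For every $\alpha>0$ there is an infinite sequence of parity-check matrices, with row weight three and bounded column weights, that has the following property. Any deterministic flooding algorithm that returns a $(\frac14,\frac14)$-solution of **PLPD** for all $\lambda\in\{\pm1\}^n$ needs $\Omega(n^{1/2-\alpha})$ iterations.*

*Proof:* See Sec. A.8. □

On these matrices flooding takes $\Omega(n^{3/2-\alpha})$ node updates, whereas Algorithm 2 takes $O(n\log^3n)$. The matrices are specially constructed, and we make no such claim for typical codes.

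## 8 Conclusions

At any fixed resolution of the LLRs, the decoding LP of a bounded-degree code with row weights at least three can be solved to high accuracy, in the sense of Definition 1. For LLRs of bounded average magnitude, the work is that of polylogarithmically many min-sum iterations, whether or not decoding succeeds.

We do not claim that the output is close to the optimum for the unperturbed $\lambda$ when that optimum is sensitive to changes of size $\delta$. The constants are large, the operation count is sequential, and we have not analyzed rounding errors inside the algorithm. It would be interesting to know how local clocks perform at practical block lengths, and whether the logarithmic factors can be removed.

## Appendix

### A.1 Proof of Lemma 4

Let $x'$ minimize $\langle\lambda,x\rangle+2\delta\|x-\hat x\|_1$ over $\mathcal Q$. Comparison with $\hat x$ gives
$$\langle\lambda,x'-\hat x\rangle+2\delta\|x'-\hat x\|_1\le0 .$$
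Together with (2), this yields $\|x'-\hat x\|_1\le\varepsilon$. By the optimality condition for convex minimization, there is a subgradient $\zeta$ of the $\ell_1$-norm such that $x'$ minimizes $\langle\lambda+2\delta\zeta,x\rangle$ over $\mathcal Q$. Finally, $\|\zeta\|_\infty\le1$.

### A.2 Proof of Lemma 5

Fix a row $j$ of $\mathbf H$ and put $e_j\triangleq\sum_{i\in\mathcal I_j}|x_i-\hat x_i|$. The row has fewer than $d$ auxiliary variables. For fixed $x$, every constraint on them can be written as
$$\tau a_k+\tau'a_l\le\beta(x),\qquad \tau,\tau'\in\{\pm1\}.$$
Here a constraint on a single variable is doubled and written with $k=l$. In all cases $|\beta(x)-\beta(\hat x)|\le2e_j$.

Introduce potentials $\phi_k^{\pm}$, standing for $\pm a_k$, and replace the constraint by
$$\phi_k^{\tau}-\phi_l^{-\tau'}\le\beta(x),\qquad \phi_l^{\tau'}-\phi_k^{-\tau}\le\beta(x).$$
A solution $a$ gives the solution $\phi^\pm=\pm a$. Conversely, a solution $\phi$ gives the solution $a=(\phi^+-\phi^-)/2$.

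Represent each constraint $\phi_w-\phi_{w'}\le\beta(x)$ by an arc from $w'$ to $w$ of length $\beta(x)$. The system is feasible because $x\in\mathcal P$, so there is no negative cycle. With $\hat\phi^\pm\triangleq\pm\hat a$, define
$$\phi_w\triangleq\min_{w'}\big(\hat\phi_{w'}+\operatorname{dist}(w',w)\big).$$
By the triangle inequality, $\phi$ is a solution, and clearly $\phi\le\hat\phi$.

Shortest paths can be taken to have fewer than $2d$ arcs, and $\hat\phi$ violates each arc constraint by at most $2e_j$. Hence $\phi\ge\hat\phi-4de_j\mathbf 1$. The resulting $a$ satisfies $|a_k-\hat a_k|\le2de_j$. Summing over $k$ and $j$, and using $\sum_je_j\le d\|x-\hat x\|_1$, proves the lemma.

### A.3 Proof of Lemma 6

*Part 1 and termination.* Each update adds at most $D$ to the sum of all counters, and each update in line 1 removes at least $2D$. So at every moment line 1 has performed at most as many updates as line 2. The rates are bounded by $\|q\|_\infty+(D+1)C$. Steps that end in line 2 therefore have durations bounded away from zero, and there are finitely many of them.

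*Part 2.* The time is never advanced beyond a deadline, which gives the bound on the duration.

While $a$ waits in the queue, only the nodes ahead of it are updated, each of them once. The neighbor whose update put $a$ into the queue is not among them. So the counter of $a$ stays at most $2D+(D-1)$.

At the start of line 3 all counters are at most $2D-1$, and the first sweep adds at most $D$ before $a$ is updated. Between the two updates of $a$ in line 3, each neighbor is updated exactly once.

*Part 3.* The function $\log\pi_a$ is $1$-Lipschitz, and $\mathrm e^{2\eta\cdot3D}=\mathrm e^{3/8}<3/2$. So the second statement follows from the first, which we prove by induction over the updates in their order of execution.

The quantity $Z_b+(t-t_b)p_b$ grows with slope $p_b$ between updates of $b$. At an update of $b$ it jumps by $(t-t_b)(p_b^{\rm new}-p_b^{\rm old})$. By part 2 we have $(t-t_b)p_b^{\rm old}\le\eta$. By the induction hypothesis, the jump therefore has magnitude at most $\eta(\mathrm e^{2\eta}-1)$.

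Consider a step of $a$ with duration $\tau$ and initial rate $r_a$. During this step the values of the neighbors stay below $3/2$ times their initial values, and there are fewer than $3D$ jumps. Hence $\theta_a$ changes by at most
$$\tfrac32\tau r_a+3D\eta(\mathrm e^{2\eta}-1)\le\tfrac32\eta+\eta(\mathrm e^{6D\eta}-1)\le2\eta .$$

### A.4 Proof of Lemma 7

Number the updates of node $a$ by $l=0,\dots,L_a$. Let $t_a^l$, $\theta_a^l$, and $p_a^l$ be its variables after update $l$. Define the path
$$\tilde p_a(t)\triangleq p_a^l\qquad\text{for }t_a^{l-1}<t\le t_a^l .$$
Then $\bar p=\frac1T\int_0^T\tilde p\,dt$, so $\bar p$ lies in the box.

*Dissipation.* For the step $\alpha$ that leads from update $l-1$ to update $l$ of $a$, put
$$h_\alpha\triangleq p_a^l-p_a^{l-1},\qquad m_\alpha\triangleq\max(p_a^l,p_a^{l-1}),$$
$$E_\alpha\triangleq p_a^l(\theta_a^l-\theta_a^{l-1})-\psi_a(\theta_a^l)+\psi_a(\theta_a^{l-1})=\int_{\theta_a^{l-1}}^{\theta_a^l}\big(p_a^l-\pi_a(\theta)\big)\,d\theta .$$
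Substituting $p=\pi_a(\theta)$ and using $\pi_a'\le m_\alpha$ on the range of integration, we get
$$h_\alpha^2\le2m_\alpha E_\alpha. \tag{6}$$

*The error due to extrapolation.* The update rule gives
$$\theta_a^l=\int_0^{t_a^l}[q+M\tilde p]_a\,dt-e_a^l,\qquad e_a^l\triangleq\sum_{b\sim a}M_{ab}\,(t_a^l-t_b)\,h_{\beta}.$$
Here $\beta$ is the step of $b$ during which update $l$ of $a$ takes place, and $t_b$ is the time at which $\beta$ starts. For $l=0$ and $l=L_a$ the first identity holds with $e_a^l=0$, because then $t_b=t_a^l$ for all $b$. In particular, $\theta_a^{L_a}=Tg_a$, where $g\triangleq q+M\bar p$.

Summation by parts yields
$$\sum_{l=1}^{L_a}p_a^l(\theta_a^l-\theta_a^{l-1})=\int_0^T\tilde p_a\,[q+M\tilde p]_a\,dt+\sum_{l=1}^{L_a-1}e_a^l\,(p_a^{l+1}-p_a^l).$$
We sum over $a$ and use $\langle\tilde p,M\tilde p\rangle=0$ to obtain
$$\sum_a\big(\psi_a(Tg_a)-\psi_a(0)\big)+\sum_\alpha E_\alpha\le T\langle q,\bar p\rangle+\sum_{(\alpha,\beta)}\tau_\beta|h_\alpha||h_\beta|. \tag{7}$$
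Here $\tau_\beta$ is the duration of $\beta$. The last sum runs over the pairs in which $\alpha$ is a step of some node $a$, $\beta$ is a step of a neighbor $b$, and $\alpha$ begins with an update that takes place during $\beta$.

*The dissipation covers the error.* Fix such a pair, and let $p_a$, $p_b$, and $r_b$ be evaluated at the start of $\beta$. Both ends of $\alpha$ are reached within $3D$ updates of $a$ from that moment. Lemma 6 thus gives $m_\alpha\le\frac32p_a$ and $m_\beta\le\frac32p_b$, so
$$2\sqrt{m_\alpha m_\beta}\le\tfrac32(p_a+p_b)\le\tfrac32r_b .$$
By (6) and $\tau_\beta r_b\le\eta$,
$$\tau_\beta|h_\alpha||h_\beta|\le\tfrac32\eta\sqrt{E_\alpha E_\beta}\le\tfrac34\eta\,(E_\alpha+E_\beta).$$
Each step occurs at most $D$ times in the role of $\alpha$, and fewer than $3D$ times in the role of $\beta$. The last sum in (7) is therefore at most $3D\eta\sum_\alpha E_\alpha\le\sum_\alpha E_\alpha$. It follows that
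$$\sum_a\psi_a(Tg_a)\le N+T\langle q,\bar p\rangle=N+T\langle g,\bar p\rangle .$$
For any $p$ in the box,
$$\psi_a(\theta)\ge C_a(\theta-\log C_a)_+\ge p_a(\theta-\log C).$$
Hence $T\langle g,p-\bar p\rangle\le N+\|p\|_1\log C$. Since $\log C\ge1$, this implies (3).

*The number of updates.* A step of $a$ that ends in line 2 has duration exactly $\eta/r_a$. Let $t$ lie in this step, and let $b$ be $a$ or a neighbor of $a$. Then $\tilde p_b(t)$ is reached within $3D$ updates of $b$ from the start of the step. By Lemma 6,
$$\eta\le\frac32\int_{\rm step}\Big(|q_a|+\tilde p_a+\sum_{b\sim a}\tilde p_b\Big)dt .$$
Summing over these steps shows that line 2 performs at most $24DT\big(\|q\|_1+(D+1)\|\bar p\|_1\big)$ updates. Line 1 performs at most as many, and line 3 performs $2N$.

### A.5 Proof of Lemma 8

Let $g\triangleq q+M\bar p$, with components as in (5). Skew-symmetry gives
$$\langle g,\bar p\rangle=\langle q,\bar p\rangle=-\langle\lambda,u\rangle-\gamma\big(\|u^+\|_1+\|u^-\|_1+\|v\|_1\big)+2\mu\|y\|_1. \tag{8}$$
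We apply (3) with three kinds of test vectors.

*The output has small norm.* Let $y^*$ be optimal for **DLP**. By strong duality, $\langle y^*,Ax-b\rangle$ is the amount by which $\langle\lambda,x\rangle$ exceeds the minimum over $\mathcal Q$. Taking $x=x^\circ$ and $x=z$, and recalling that $\mathcal Q$ lies in the unit cube, we find
$$\omega\|y^*\|_1\le\|\lambda\|_1\le\omega N,\qquad \langle y^*,s\rangle\le\Gamma .$$
Put
$$u^*\triangleq\frac{2\gamma}\omega(x^\circ-z),\qquad v^*\triangleq(2\gamma\mathbf 1-Au^*)_+ .$$
Since $\rho\le\omega\le1$, we have $\|u^*\|_\infty\le1/(2\Delta)$ and $v^*\le\mathbf 1$. Moreover $Au^*\ge2\gamma\mathbf 1-(2\gamma/\omega)s$, and $\Gamma\le\omega N$ gives $2\gamma/\omega\le B$. So $v^*\le Bs$.

It follows that $p^*\triangleq\big((u^*)_+,(-u^*)_+,v^*,y^*\big)$ lies in the box. Also $\|u^*\|_1+\|v^*\|_1\le N/2$ and $\|p^*\|_1\le3N/2$. By (5),
$$\begin{aligned}\langle g,p^*\rangle&=\langle y,Au^*+v^*\rangle-\langle\lambda,u^*\rangle-\gamma\big(\|u^*\|_1+\|v^*\|_1\big)+\langle y^*,2\mu\mathbf 1-Au-v\rangle\\&\ge2\gamma\|y\|_1-2\gamma N-\tfrac12\gamma N-\langle\lambda,u\rangle-B\Gamma,\end{aligned}$$
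where we used $A^{\mathsf T}y^*=\lambda$ and $v\le Bs$. Subtract (8), and recall that $B\Gamma=2\gamma N$ and $2\gamma-2\mu\ge\gamma$. Then (3) gives
$$\gamma\|\bar p\|_1-\tfrac92\gamma N\le\tfrac52\mu N,\qquad\text{hence}\qquad\|\bar p\|_1\le5N .$$
Since $\|q\|_1\le3N$ and $T=O\big((\Delta/\rho)\log(\Delta N/\rho)\big)$, Lemma 7 gives the stated number of updates.

*Feasibility.* We have $\|q\|_\infty\le2N$, so $\langle g,\bar p\rangle\le10N^2$. Let $a$ be a node with cap $C$, and test (3) with $C$ times the unit vector at $a$. This gives
$$Cg_a\le10N^2+\mu N+\mu C<2\mu C,\qquad\text{that is,}\qquad g_a<2\mu. \tag{9}$$
For the nodes $y_j$, this says that $Au+v>0$. Hence
$$B(Az'-b)=Bs+Au\ge v+Au>0 .$$
For the nodes $u_i^\pm$, it says that $\|A^{\mathsf T}y-\lambda\|_\infty<\gamma+2\mu$. Hence
$$\|A^{\mathsf T}y'-\lambda\|_\infty\le\gamma+2\mu+2\gamma\Delta\le4\gamma\Delta=\rho .$$

*The gap.* Let $\mathcal S\triangleq\{j:y_j>2\gamma\}$ be the support of $y'$. For $j\in\mathcal S$ we have $g(v_j)>\gamma>2\mu$. By (9), the cap of $v_j$ is then not $C$, so it is $Bs_j$.

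Test (3) with the vector obtained from $\bar p$ by raising $v_j$ to $Bs_j$ for $j\in\mathcal S$ and replacing $y$ by $0$. After rearranging, we get
$$\begin{aligned}\sum_{j\in\mathcal S}(y_j-\gamma-\mu)(Bs_j-v_j)+\langle y,Au+v\rangle&\le\mu\big(N+\|u^+\|_1+\|u^-\|_1+\|v\|_1\big)+2\mu\|y\|_1\\&\le11\mu N=\gamma N .\end{aligned}$$
Both $Bs-v$ and $Au+v$ are non-negative. The left-hand side is therefore at least
$$\langle y',Bs-v\rangle+\langle y',Au+v\rangle=B\langle y',Az'-b\rangle .$$
As $\gamma N/B=\Gamma/2$, the lemma follows.

### A.6 Proofs of Theorems 2 and 3

We begin with Theorem 3. The scaling in Algorithm 2 leaves $K'$ unchanged. After it, $\|\lambda\|_1+N\delta=\omega N$, so (4) holds in the first phase.

By Lemma 8, the cost vector after $l\le k$ phases differs from the initial one by at most $l\rho\le\delta$ in each component. Its $\ell_1$-norm thus stays at most $\omega N$. By weak duality, $z'$ is within $\langle y',Az'-b\rangle\le\Gamma/2$ of optimal for the new cost vector $A^{\mathsf T}y'$. So (4) holds in every phase.

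After $k$ phases, the gap is at most $2^{-k}N\le\varepsilon N/K'=\varepsilon\delta$, which proves (1). Since $N/\rho=K'k$, the bound on the number of updates follows from Lemma 8.

For Theorem 2, apply Theorem 3 to the polytope $\mathcal Q$ of Sec. 3, with tolerance $\delta'\triangleq\delta/(6d^3)$. Then $K'=O(d^3K)$ and $\Delta=O(d)$, which gives the stated number of operations.

Let $(\hat x,\hat a)$ be the output. Lift any $x\in\mathcal P$ by Lemma 5 and insert the lift into (2). Since $(1+2d^3)\delta'\le\delta/2$, we obtain
$$\langle\lambda,x-\hat x\rangle+\tfrac\delta2\|x-\hat x\|_1\ge-\varepsilon\delta'\ge-\varepsilon\tfrac\delta2 .$$
By Lemma 4, applied to $\mathcal P$, the point $\hat x$ is a $(\delta,\varepsilon)$-solution.

### A.7 Proof of Corollary 9

Let $\lambda'$ and $x'$ be as in Definition 1. Write $f(x)\triangleq\|x-c\|_1$, which equals $\langle\bar c,x-c\rangle$ on the unit cube. Positive scaling of a cost vector does not change its minimizers, so $x^\pm$ is optimal for $\lambda\pm\kappa\bar c$. Adding the inequalities
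$$\langle\lambda',x'-x^\pm\rangle\le0,\qquad \langle\lambda\pm\kappa\bar c,\;x^\pm-x'\rangle\le0$$
gives
$$\pm\kappa\big(f(x^\pm)-f(x')\big)\le\delta\|x'-x^\pm\|_1\le\delta\big(f(x')+f(x^\pm)\big).$$
Solve the two inequalities for $f(x')$, and use $|f(\hat x)-f(x')|\le\varepsilon$.

### A.8 Proof of Proposition 10

Fix a positive multiple $\beta$ of $4$, and let $L=\beta^h$ with $h\ge1$. Take *path variables* $x_1,\dots,x_L$ and checks on the triples $(x_l,x_{l+1},w_l)$, $1\le l<L$. Each $w_l$ is the root of its own tree of depth $h$. In this tree, every variable of depth less than $h$ lies in $\beta$ further checks, each of which contains two new variables of the next depth. The column weights are at most $\beta+1$, and
$$n\le3L(2\beta)^h=3L^{2+1/\log_2\beta}.$$

Consider a point of $\mathcal P$. Let $X$ be its sum over the path variables, $G$ its sum over all tree variables, and $W\triangleq\sum_lw_l$. In each check, the parent is at most the sum of its two children. The sum over a level of a tree is therefore at least $\beta$ times the sum over the previous level, so $G\ge LW$.

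Moreover $|x_l-x_{l+1}|\le w_l$, so every path variable is at most $X/L+W$. Hence
$$x_1+\dots+x_{L/4}\le(X+LW)/4\le(X+G)/4 .$$

Let $\lambda^{(0)}$ be $-1$ on $x_1,\dots,x_{L/4}$ and $+1$ elsewhere. The last inequality shows that $\langle\lambda^{(0)},x\rangle\ge\frac12\|x\|_1$ on $\mathcal P$. The zero word is thus the unique optimum for every $\lambda'$ within $\frac14$ of $\lambda^{(0)}$, and every $(\frac14,\frac14)$-solution has $\hat x_1\le\frac14$.

Let $\lambda^{(1)}$ be $-1$ on all path variables and $+1$ elsewhere. The indicator of the path is a codeword, and it is the unique optimum for every $\lambda'$ with the same signs as $\lambda^{(1)}$. So every $(\frac14,\frac14)$-solution has $\hat x_1\ge\frac34$.

The two inputs agree at all variables whose distance from $x_1$ in the Tanner graph is less than $L/2$. At least $L/4$ iterations are therefore needed to distinguish them at $x_1$. For $\beta$ large enough, $L=\Omega(n^{1/2-\alpha})$.

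## References

[1] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[2] P. O. Vontobel and R. Koetter, "Towards low-complexity linear-programming decoding," arXiv:cs/0602088, 2006.

[3] D. Burshtein, "Iterative approximate linear programming decoding of LDPC codes with linear complexity," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] S. Barman, X. Liu, S. C. Draper, and B. Recht, "Decomposition methods for large scale LP decoding," arXiv:1204.0556.

[5] S. Arora, C. Daskalakis, and D. Steurer, "Message-passing algorithms and improved LP decoding," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] N. Halabi and G. Even, "On decoding irregular Tanner codes with local-optimality guarantees," arXiv:1107.2677.

[7] S. Jiang, R. Kyng, and G. Zöcklein, "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403.

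[8] D. P. Bertsekas, "The auction algorithm: a distributed relaxation method for the assignment problem," *Ann. Oper. Res.*, vol. 14, 1988.

[9] L. Bazzi, B. Ghazi, and R. Urbanke, "Linear programming decoding of spatially coupled codes," arXiv:1301.6410.

[10] Y. Carmon, Y. Jin, A. Sidford, and K. Tian, "Coordinate methods for matrix games," arXiv:2009.08447.

[11] Y. Malitsky and M. K. Tam, "A forward-backward splitting method for monotone inclusions without cocoercivity," arXiv:1808.04162.

[12] M. J. Berger and J. Oliger, "Adaptive mesh refinement for hyperbolic partial differential equations," *J. Comput. Phys.*, vol. 53, 1984.

[13] G. Elidan, I. McGraw, and D. Koller, "Residual belief propagation: informed scheduling for asynchronous message passing," in *Proc. UAI*, 2006.

[14] A. M. Gleixner, D. E. Steffy, and K. Wolter, "Iterative refinement for linear programming," *INFORMS J. Comput.*, vol. 28, 2016.

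[15] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," *Math. Program.*, vol. 201, 2023.

[16] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, vol. 47, 1974.

[17] K. Yang, X. Wang, and J. Feldman, "A new linear programming approach to decoding linear block codes," *IEEE Trans. Inf. Theory*, vol. 54, 2008.
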